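# On the cost of consistent losses for dependency parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

The token-separable head selection loss for dependency parsing takes $O(n^2)$ time on a sentence of $n$ words, but it is not Bayes consistent. The negative log-likelihood loss is consistent on arc-factored distributions, but it requires a determinant. We prove that, for non-projective trees, this difference in cost disappears up to logarithmic factors. The negative log-likelihood can be approximated, its gradient estimated without bias, and a tree sampled to high accuracy, all in nearly quadratic time. Equivalently, arborescences of a dense weighted directed graph can be approximately counted and sampled in nearly linear time, with polylogarithmic dependence on a hitting time. For projective trees, the same result would give a nearly quadratic algorithm for triangle detection.

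## 1 Introduction

Corro (2023) showed that the head selection loss of Zhang et al. (2017) can fail to recover the most probable dependency tree, even on distributions where the negative log-likelihood (NLL) succeeds. Head selection is nevertheless popular because it is cheap. It takes one pass over the $n^2$ arc scores, whereas the NLL relies on the matrix tree theorem and takes cubic time (Koo et al., 2007; McDonald and Satta, 2007; Smith and Smith, 2007). Fast matrix multiplication only lowers this to $O(n^\omega)$, with $\omega\approx2.37$.

We show that this gap is not inherent. For scores in $[-B,B]$, a tree can be sampled within total variation distance $\delta$ in time $n^2\operatorname{poly}(B,\log(n/\delta))$. The loss and all arc marginals can be computed to additive error $\varepsilon$ at an extra factor of about $\varepsilon^{-2}$. To our knowledge, these are the first nearly quadratic bounds for these problems on directed graphs. For undirected graphs, such bounds are due to Durfee et al. (2017), and faster samplers are known (Schild, 2018; Anari et al., 2021b).

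The algorithm is a randomized Gaussian elimination, in the spirit of Kyng and Sachdeva (2016) and Cohen et al. (2018). Their analyses control the elimination in spectral norm, which is enough to solve linear systems but allows exponentially large errors in a determinant. Our analysis follows sums over forests directly. These sums are martingales, and their ratios bound their own increments.

We also prove that approximating the NLL over projective trees is as hard as triangle detection. The computational case for a separable loss therefore depends on the set of trees.

## 2 Bayes consistency

We fix an input sentence. An output is a binary vector $y\in Y$ indexed by parts, and a model gives a score vector $w$. It defines the distribution
$$p_w(y)=\frac{\exp\langle w,y\rangle}{Z(w)},\qquad Z(w)=\sum_{y\in Y}\exp\langle w,y\rangle .$$
A loss is *Bayes consistent* on a data distribution $p$ if, for every minimizer $w$ of its expectation, the outputs of maximum score are most probable under $p$.

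The NLL and its gradient are
$$\ell_{\rm nll}(w,y)=-\langle w,y\rangle+\log Z(w),\qquad \nabla\ell_{\rm nll}(w,y)=\mu(w)-y,$$
where $\mu(w)$ is the vector of marginals of $p_w$. The expected NLL equals $\mathrm{KL}(p\,\|\,p_w)$ plus a constant. If $p$ belongs to the model family, every minimizer thus satisfies $p_w=p$, and the NLL is Bayes consistent (Corro, 2023; see also Nowak et al., 2019).

Pseudo-likelihood (Besag, 1975) and noise contrastive estimation (Ma and Collins, 2018) avoid $Z(w)$ by changing the objective. Our question concerns the NLL itself. Throughout, running times count operations on real numbers, including exponentials, logarithms and uniform random draws.

## 3 Sums over forests

**Definitions.** A *weight matrix* on a finite set $V$ is a nonnegative matrix $W$ with zero diagonal. The entry $W_{ij}$ is the weight of $i$ choosing $j$ as its head. The matrix is *irreducible* if its positive entries form a strongly connected graph. It is *balanced* if each row sum equals the corresponding column sum. Its Laplacian is $L=\operatorname{diag}(W\mathbf 1)-W$.

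For a nonempty set $S\subseteq V$, an *$S$-forest* is a map $t:V\setminus S\to V$ whose iteration leads every vertex to $S$. We write
$$W(t)=\prod_{i\notin S}W_{i,t(i)},\qquad Z_S(W)=\sum_{t\text{ an }S\text{-forest}}W(t),$$
and abbreviate $Z_{\{i\}}$ and $Z_{\{i,j\}}$ as $Z_i$ and $Z_{ij}$. Each $Z_S$ is affine and nondecreasing in each entry of $W$. The matrix is irreducible if and only if all $Z_i$ are positive.

The matrix tree theorem states that $Z_S=\det L_{-S}$, where $L_{-S}$ is $L$ without the rows and columns in $S$ (Chaiken, 1982). The Markov chain tree theorem states that $(Z_i)_{i\in V}$ is in the left kernel of $L$:
$$\sum_i Z_iW_{ij}=Z_j\sum_kW_{jk}.\tag{1}$$
For irreducible $W$ this kernel has dimension one. Hence $W$ can be balanced by rescaling its rows, and all $Z_i$ are equal if it is already balanced.

**Sensitivity.** Let $W$ be irreducible, and let $G^S$ be the inverse of $L_{-S}$, padded with zeros. Consider the continuous-time Markov chain with jump rates $W$. Then $G^S_{ki}$ is the expected time it spends at $i$ before hitting $S$, when started from $k$. For $i\ne j$, define
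$$\rho_W(i,j)=G^{\{j\}}_{ii}=\frac{Z_{ij}(W)}{Z_j(W)},\tag{2}$$
where the second equality is Cramer's rule. This quantity bounds the influence of an arc for all root sets at once.

**Lemma 1.** *If $W$ is irreducible, then for every nonempty $S$ and all $i\neq j$,*
$$0\le\frac{\partial\log Z_S}{\partial W_{ij}}\le\rho_W(i,j).$$

*Proof.* The derivative is nonnegative, and it is zero if $i\in S$. Otherwise, since $\partial L/\partial W_{ij}=e_i(e_i-e_j)^\top$, it equals $G^S_{ii}-G^S_{ji}$.

Start the chain at $i$ and split its time at $i$, before hitting $S$, at its first visit to $j$. The first part has expectation at most $\rho_W(i,j)$. By the strong Markov property, the second has expectation at most $G^S_{ji}$. Therefore
$$G^S_{ii}\le\rho_W(i,j)+G^S_{ji}.\tag{3}$$
∎

The next lemma collects familiar properties of commute times. Its last part is a directed form of Foster's theorem on effective resistances.

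**Lemma 2.** *Let $W$ be irreducible.*

1. *If $W$ is balanced, $o$ is any vertex and $z=G^{\{o\}}(e_i-e_j)$, then $\rho_W(i,j)=\frac12\sum_{k,l}W_{kl}(z_k-z_l)^2$. In particular, $\rho_W$ is symmetric.*
2. *If $W$ is balanced, then $\rho_W(i,j)\le\rho_W(i,v)+\rho_W(v,j)$ for distinct $i,j,v$.*
3. *In all cases, $\sum_{i\ne j}W_{ij}\,\rho_W(i,j)\le2(|V|-1)$.*

*Proof.* (1) The vectors $Lz$ and $e_i-e_j$ agree outside $o$ and both sum to zero, so they are equal. Hence $z-z_j\mathbf 1=G^{\{j\}}e_i$, and
$$\rho_W(i,j)=z_i-z_j=z^\top Lz .$$
By balance, the symmetric part of $L$ is $U=\frac12\sum_{k,l}W_{kl}(e_k-e_l)(e_k-e_l)^\top$. This gives the formula.

(2) Let $G=G^{\{j\}}$. By the strong Markov property, each column of $G$ is largest on the diagonal. The same holds for rows, because $L^\top$ is the Laplacian of $W^\top$. Equation (3) now gives $G_{ii}\le\rho_W(i,v)+G_{vi}\le\rho_W(i,v)+G_{vv}$.

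(3) By Equation (2), $W_{ij}\rho_W(i,j)$ does not change when rows are rescaled. We may therefore assume that $W$ is balanced. Put $b=e_i-e_j$. The Cauchy–Schwarz inequality gives
$$\rho_W(i,j)^2=(b^\top z)^2\le(b^\top U^+b)(z^\top Uz)=(b^\top U^+b)\,\rho_W(i,j).$$
The sum is thus at most $2\operatorname{tr}(U^+U)=2(|V|-1)$. ∎

## 4 Non-projective dependency parsing

**Problem definition.** The vertices are the words $1,\dots,n$ and a root $0$. The set $Y$ consists of all $\{0\}$-forests, which we call trees. The score of head $j$ for word $i$ is $w_{j,i}$. We allow the value $-\infty$, so this covers arborescences of arbitrary weighted directed graphs.

**Inference algorithms.** A tree of maximum score can be found in time $O(n^2)$ (Tarjan, 1977). The loss and the marginals are obtained from a determinant and an inverse. Sampling takes matrix multiplication time (Colbourn et al., 1996), or time proportional to a hitting time, which can be exponential in the magnitude of the scores (Wilson, 1996). Stanojević (2022) adapts these samplers to parsing. Anari et al. (2021a) give a parallel sampler with polynomial total work.

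**Separable loss.** Head selection normalizes the scores of each word separately:
$$P_{ij}=\frac{\exp w_{j,i}}{\sum_{k\ne i}\exp w_{k,i}},\qquad \ell_{\rm sep}(w,t)=-\sum_{i=1}^n\log P_{i,t(i)} .$$
Consequently,
$$\ell_{\rm nll}(w,t)=\ell_{\rm sep}(w,t)+\log Z_0(P).\tag{4}$$
The term it omits is the log-probability that independently selected heads form a tree.

Let $\kappa$ be a known upper bound on the expected number of steps that the random walk $P$ takes to reach $0$, from any word. For scores in $[-B,B]$ one can take $\kappa=ne^{2B}$.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/3]$. There are randomized algorithms that, given $w$ and $\kappa$:*

1. *output a tree whose law is within total variation distance $\delta$ of $p_w$, in expected time $n^2\operatorname{polylog}(n\kappa/\delta)$;*
2. *output $\log Z(w)$ to additive error $\varepsilon$, with probability at least $1-\delta$, in expected time $n^2\operatorname{polylog}(n\kappa/\delta)+O(n^2\varepsilon^{-2}\log(n/\delta))$;*
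3. *output all arc marginals to additive error $\varepsilon$, with probability at least $1-\delta$, in expected time $n^2\varepsilon^{-2}\operatorname{polylog}(n\kappa/(\varepsilon\delta))$.*

We first describe the algorithm and prove three lemmas about it.

**Preprocessing.** We use the following case of the solver for diagonally dominant systems of Cohen et al. (2016, 2018).

> Let $Q$ be a nonnegative $n\times n$ matrix with row sums at most one, and suppose that $M=I-Q$ satisfies $\|M^{-1}\|_\infty\le\kappa$. Given $b$ and $\eta\in(0,1/2]$, a vector $x$ with $\|M^\top x-b\|_2\le\eta\|b\|_2$ can be found in expected time $n^2\operatorname{polylog}(n\kappa/\eta)$.

Their algorithm succeeds with high probability. The form above follows by checking the residual and repeating on failure. The next lemma uses the sketch of Spielman and Srivastava (2011), which Cohen et al. (2016) extended to directed commute times.

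**Lemma 3.** *For $\gamma\in(0,1/2]$, one can compute in expected time $n^2\operatorname{polylog}(n\kappa/\gamma)$:*

- *positive numbers $\pi_1,\dots,\pi_n$ and a balanced irreducible matrix $W^\circ$ with $W^\circ_{ij}=\pi_iP_{ij}$ for every word $i$;*
- *a positive symmetric table $r$ that, with probability at least $1-\gamma$, satisfies*
$$\rho_{W^\circ}(i,j)\le r(i,j)\le2\rho_{W^\circ}(i,j)\quad\text{for all }i\ne j.\tag{5}$$

*Proof.* Let $Q$ be the restriction of $P$ to words. Then $M^{-1}=\sum_kQ^k$ is nonnegative, and its row sums are expected hitting times, hence at most $\kappa$. Use the solver to find $\pi$ such that $u=M^\top\pi$ has all entries in $[1/2,3/2]$. It follows that $1/2\le\pi_i\le2n\kappa$.

Define the row of the root by $W^\circ_{0j}=u_j$. Word $j$ has row sum $\pi_j$ and column sum $(Q^\top\pi)_j+u_j=\pi_j$. All words are balanced, so the root is too. The matrix is irreducible because $u$ is positive and every word can reach $0$.

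Let $D$ have one row $\sqrt{W^\circ_{kl}/2}\,(e_k-e_l)^\top$ for each arc. By Lemma 2,
$$\rho_{W^\circ}(i,j)=\|DG^{\{0\}}(e_i-e_j)\|_2^2 .$$
A normalized random sign matrix $\Pi$ with $O(\log(n/\gamma))$ rows preserves all these norms within a factor $1\pm1/10$, with probability at least $1-\gamma$ (Achlioptas, 2003). The product $\Pi D$ takes time $O(n^2\log(n/\gamma))$. On words, $G^{\{0\}}=M^{-1}\operatorname{diag}(\pi)^{-1}$, so each row of $\Pi DG^{\{0\}}$ takes one call to the solver.

The time before the first jump gives $\rho_{W^\circ}(i,j)\ge1/(2n\kappa)$, and all matrices involved have norm polynomial in $n\kappa$. An accuracy $\eta=(n\kappa)^{-O(1)}$ therefore keeps the total relative error in each norm below $0.15$. Square the estimates and divide by $0.85^2$. Since $(1.15/0.85)^2<2$, this gives (5). Finally, raise any entry below $1/(2n\kappa)$ to that value. ∎

The row of the root does not appear in the weight of a tree. Writing $Z^\circ=Z_0(W^\circ)$, we thus have
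$$p_w(t)=\frac{W^\circ(t)}{Z^\circ},\qquad Z^\circ=Z_0(P)\prod_i\pi_i .\tag{6}$$

**Elimination.** A *pass* with parameter $\tau\ge n$ starts with $W=W^\circ$ and $\widehat Z=1$. It repeats the following steps until only the root remains.

1. Choose a remaining word $v$ that minimizes the load $\sum_{j\ne v}(W_{vj}+W_{jv})\,r(v,j)$. Let $d=\sum_jW_{vj}$, and let $V'$ be the set of the other remaining vertices.
2. For $i,j\in V'$, define implicitly
$$c_{ij}=\frac{W_{iv}W_{vj}}d,\qquad s_{ij}=r(i,v)+r(v,j),\qquad\lambda_{ij}=\tau c_{ij}s_{ij}.$$
If $d=0$ or $\sum_{i,j}\lambda_{ij}>32\tau$, abort and return $\widehat Z=0$.
3. Draw independent variables $N_{ij}\sim\operatorname{Poisson}(\lambda_{ij})$. For distinct $i,j\in V'$, set
$$\widehat c_{ij}=\frac{N_{ij}}{\tau s_{ij}},\qquad W'_{ij}=W_{ij}+\widehat c_{ij}.$$
Multiply $\widehat Z$ by $d$ and continue with $W'$.

Exact elimination would add $c_{ij}$ to every entry. Step 3 makes the same update in expectation, but changes only $O(\tau)$ entries on average.

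**Reconstruction.** If the pass does not abort, it builds a tree $T$ by reinserting the words in reverse order. Durfee et al. (2017) use a similar step for undirected graphs. Given a tree $t'$ on $V'$, word $v$ is inserted as follows.

1. Mark the arc of each word $i$ independently with probability $\widehat c_{i,t'(i)}/W'_{i,t'(i)}$.
2. Let $A\subseteq V'$ be the set of vertices that reach $0$ along unmarked arcs, including $0$ itself.
3. Make $v$ the head of every word whose arc is marked. Choose the head $j\in A$ of $v$ with probability proportional to $W_{vj}$.

The last choice is well defined. If no arc is marked, then $A=V'$ and $d>0$. Otherwise some marked arc ends at a vertex $j\in A$, which forces $W_{vj}>0$. By induction, the result is a tree of positive weight under $W$.

**Lemma 4.** *For any positive table $r$, a pass takes expected time $O(n\tau)$, and every tree $t$ satisfies*
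$$\mathbb E\big[\widehat Z\,\mathbf 1\{T=t\}\big]\le W^\circ(t).$$

*Proof.* The matrix $\lambda$ is a sum of two nonnegative rank-one matrices. In time $O(n)$, we compute its total mass and build alias tables that draw a pair proportionally to $\lambda$ in constant time. Drawing a Poisson number of pairs then produces all nonzero $N_{ij}$ in expected time $O(\tau)$.

Updating the loads costs $O(n)$ per deleted word and $O(1)$ per drawn pair. We record all changes, so that reconstruction can undo them. Each insertion takes a further $O(n)$ time. This proves the time bound.

We prove the inequality for every starting weight matrix $W$, by induction on the number of words. It is trivial if there is no word or if the first step aborts. Otherwise, fix $t$ and let $J=t^{-1}(v)$. To produce $t$, reconstruction must start from a tree $t'$ that agrees with $t$ outside $J$, and must mark exactly the arcs of $J$.

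The unmarked arcs partition $V'$ into the component $A$ of the root and one component $A_i$ for each $i\in J$. This partition depends only on $t$. Let $\beta(j)=W_{vj}/d$, a probability distribution on $V'$. If $\beta(A)=0$, then $t$ is never produced. Otherwise, apply the induction hypothesis to $W'$ and multiply by the probabilities of the marks and of the head of $v$:
$$\mathbb E\big[\widehat Z\,\mathbf 1\{T=t\}\big]\le d\,\frac{\beta(t(v))}{\beta(A)}\prod_{i\notin J\cup\{0,v\}}W_{i,t(i)}\;\sum_\phi\mathbb E\prod_{i\in J}\widehat c_{i,\phi(i)} .$$
Here $\phi:J\to V'$ ranges over the choices of heads that complete the unmarked arcs to a tree.

The variables in the last product are independent, with means $W_{iv}\beta(\phi(i))$. The right-hand side is therefore
$$\frac{W(t)}{\beta(A)}\sum_\phi\prod_{i\in J}\beta(\phi(i)).$$
Contract each component to a vertex and put $a=(\beta(A_i))_{i\in J}$. By the matrix tree theorem, the sum over $\phi$ equals
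$$\det(I-\mathbf 1a^\top)=1-\sum_{i\in J}\beta(A_i)=\beta(A).$$
This also holds when $J$ is empty. ∎

**Concentration.** The table $r$ is computed only once, although every step changes the graph and destroys its balance. The main point of the next proof is that $r$ remains accurate throughout.

**Lemma 5.** *Assume (5), let $\alpha\in(0,1/3]$, and set*
$$\tau=1152\,n\alpha^{-2}\log\frac{2(n+1)^2}{\gamma}.$$
*There is an event $E$ of probability at least $1-\gamma$ on which the pass does not abort and $|\widehat Z/Z^\circ-1|\le\alpha$. Moreover,*
$$\mathbb E[\widehat Z\,\mathbf 1_E]\ge(1-\sqrt{2\gamma})\,Z^\circ .$$

*Proof.* For the analysis, split each elimination into smaller moves. The first move deletes $v$, adds $c_{ij}$ to each off-diagonal entry, and multiplies $\widehat Z$ by $d$. Each later move replaces one $c_{ij}$ by $\widehat c_{ij}$, in a fixed order.

For every set $S$ of one or two vertices, follow the ratio
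$$X_S=\frac{\widehat Z\;Z_S(W)}{Z_S(W^\circ)},$$
where $W$ and $\widehat Z$ have their current values. Freeze $X_S$ when a member of $S$ is about to be deleted. Call a state *good* if $|X_S-1|\le\alpha$ for all $S$. Stop all these processes at the first state that is not good, and let $E$ be the event that there is no such state.

*The pass does not abort in a good state.* All remaining vertices have $Z_i(W)>0$. Thus $W$ is irreducible and $d>0$. By Equation (2),
$$\frac{\rho_W(i,j)}{\rho_{W^\circ}(i,j)}=\frac{X_{\{i,j\}}}{X_{\{j\}}}\in[1/2,2].\tag{7}$$
Hence $r\le4\rho_W$. If $k$ words remain, Lemma 2 bounds the sum of their loads by
$$2\sum_{i\ne j}W_{ij}\,r(i,j)\le16k .$$
The chosen word therefore has load at most $16$.

The numbers $Z_i(W^\circ)$ are all equal, so the numbers $Z_i(W)$ are within a factor two of each other. Equation (1) then gives $\sum_iW_{iv}\le2d$. Consequently,
$$\sum_{i,j}\lambda_{ij}=\tau\Big(\sum_iW_{iv}\,r(i,v)+\frac{\sum_iW_{iv}}d\sum_jW_{vj}\,r(v,j)\Big)\le32\tau .$$

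*Each stopped $X_S$ is a martingale with small increments.* The first move replaces $L$ by its Schur complement. For $v\notin S$, this divides $\det L_{-S}$ by $d$, so $X_S$ is unchanged.

A later move changes $W_{ij}$ by $(N_{ij}-\lambda_{ij})/(\tau s_{ij})$. Since $Z_S$ is affine in this entry, $X_S$ changes by exactly $\sigma(N_{ij}-\lambda_{ij})$, where
$$\sigma=\frac{X_S}{\tau s_{ij}}\,\frac{\partial\log Z_S}{\partial W_{ij}}$$
is determined before the move. Lemma 1, Equation (7) and the triangle inequality for $W^\circ$ give
$$0\le\frac{\partial\log Z_S}{\partial W_{ij}}\le\rho_W(i,j)\le2\rho_{W^\circ}(i,j)\le2s_{ij}.$$
As $X_S\le4/3$, we obtain $0\le\sigma\le3/\tau$. Summing over all moves up to the stopping time,
$$\sum\lambda_{ij}\sigma^2\le32\tau n\cdot\frac9{\tau^2}=\frac{288n}\tau.\tag{8}$$

*Tail bound.* If $N$ is Poisson with mean $\lambda$ and $|u|\le1$, then
$$\mathbb Ee^{u(N-\lambda)}=e^{\lambda(e^u-1-u)}\le e^{\lambda u^2}.$$
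For $|\theta|\le\tau/3$, the process $\exp\big(\theta(X_S-1)-\theta^2\sum\lambda_{ij}\sigma^2\big)$ is therefore a supermartingale. Let $X_S^*$ be the final value of the stopped process. Equation (8) and Markov's inequality, with $\theta=\pm\alpha\tau/(576n)$, give
$$\Pr(|X_S^*-1|>\alpha)\le2\exp\Big(-\frac{\alpha^2\tau}{1152n}\Big)=\frac\gamma{(n+1)^2}.$$
There are at most $(n+1)^2$ sets $S$, so $\Pr(E)\ge1-\gamma$.

Put $X=X^*_{\{0\}}$. On $E$ the pass ends with the root alone, so $X=\widehat Z/Z^\circ$. The martingale property and (8) give $\mathbb EX=1$ and $\mathbb EX^2\le1+288n/\tau\le2$. By the Cauchy–Schwarz inequality, $\mathbb E[X\mathbf 1_{E^c}]\le\sqrt{2\gamma}$, which proves the last claim. ∎

*Proof of Theorem 1.* For part 2, run the preprocessing and one pass with $\alpha=\varepsilon/2$ and $\gamma=\delta/2$. With probability at least $1-\delta$, we have $|\log\widehat Z-\log Z^\circ|\le\varepsilon$. Equations (4) and (6) turn this into an estimate of $\log Z(w)$.

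For part 1, take $\alpha=1/3$ and $\gamma=\delta^2/32$. Run the preprocessing and one pass, and set $C=2\widehat Z$. Except with probability $2\gamma$, Equation (5) holds and $\frac43Z^\circ\le C\le\frac83Z^\circ$. Condition on such an outcome.

Now run independent passes, accepting the tree of each with probability $\min(1,\widehat Z/C)$. By Lemma 4, a pass outputs and accepts $t$ with probability at most $W^\circ(t)/C$. On $E$ we have $\widehat Z\le C$, so by Lemma 5 the total acceptance probability is at least
$$(1-\sqrt{2\gamma})\,Z^\circ/C=(1-\delta/4)\,Z^\circ/C\ge1/4 .$$
The law $\nu$ of an accepted tree thus satisfies $(1-\delta/4)\,\nu(t)\le p_w(t)$ for all $t$. Its total variation distance from $p_w$ is at most $\delta/4$.

Stop after $\lceil4\log(2/\delta)\rceil$ passes. Return a fixed tree if none is accepted, or if $C=0$. The total error is at most $2\gamma+\delta/4+\delta/2\le\delta$. Lemmas 3 and 4 give the running time.

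For part 3, average $O(\varepsilon^{-2}\log(n/\delta))$ independent samples, each of accuracy $\varepsilon/2$. Hoeffding's inequality and a union bound over the arcs finish the proof. ∎

Consistency concerns exact minimizers, so even a small bias in the gradient is undesirable. It can be removed.

**Corollary 1.** *An estimator $g$ with $\mathbb Eg=\nabla\ell_{\rm nll}(w,y)$ and $\mathbb E\|g\|_2^2\le4n+2$ can be computed in expected time $n^2\operatorname{polylog}(n\kappa)$.*

*Proof.* We may assume $n\ge3$. Let $y_0,\dots,y_n$ be independent outputs of the sampler with $\delta=1/n$, and let $\xi$ be an independent Bernoulli variable of mean $1/n$. Set
$$g=y_0-y+n\xi\Big(\mu(w)-\frac1n\sum_{k=1}^ny_k\Big).$$
Then $\mathbb Eg=\mu(w)-y$. The bracket requires $n$ samples and one exact $O(n^3)$ computation, but it is evaluated only when $\xi=1$. This gives the time bound.

Trees have squared norm $n$ and pairwise squared distance at most $2n$. Each sample therefore has total variance at most $n$ and squared bias at most $2n\delta^2$. The total variance of $g$ is at most $n+n(1+2n\delta^2)=2n+2$, and $\|\mathbb Eg\|_2^2\le2n$. ∎

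For comparison, the gradient of head selection takes time $\Theta(n^2)$ and has squared norm at most $2n$. Stochastic gradient descent can thus optimize the exact NLL with a second-moment bound of the same order, and with the same cost per step up to logarithmic factors.

Appendix A treats trees with a single root word.

## 5 Projective dependency parsing

**Problem definition.** A tree is *projective* if no two of its arcs cross when drawn above the sentence, with the root at the far left. The descendants of each word, including the word itself, then form an interval. In this section, $Z(w)$ and $p_w$ are restricted to projective trees.

**Inference algorithms.** Dynamic programming computes $Z(w)$ in time $O(n^3)$ (Eisner, 1996), while head selection still takes time $O(n^2)$. Lee (2002) related context-free parsing to Boolean matrix multiplication by encoding matrices in the grammar. The reduction below uses only arc scores of logarithmic size.

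**Theorem 2.** *Restrict scores to $[-60\log(n+1),0]$. Suppose that, in time $F(n)$, one can either approximate the projective $\log Z(w)$ to additive error $1$ with probability $2/3$, or sample from $p_w$ within total variation distance $1/4$. Then triangles in graphs with $m$ vertices can be detected with bounded error in time $O(F(4m+3)+m^2)$.*

*Proof.* Given a simple graph on $m\ge3$ vertices, form the sentence
$$a_1\cdots a_m\;\;h_1\;\;b_1\cdots b_m\;\;h_2\;\;c_1c'_1\cdots c_mc'_m\;\;h_3 .$$
Let $N=n+1=4m+4$. Writing arcs from head to modifier, assign the following costs.

- The following arcs are *free*, that is, of cost zero: from $0$ or $h_1$ to any $a_i$; from $h_1$ or $h_2$ to any $b_i$; from $h_2$ or $h_3$ to any $c_i$ or $c'_i$; and all arcs $b_i\to h_1$, $c_i\to h_2$ and $c'_i\to h_3$.
- The arcs $a_i\to b_j$, $b_i\to c_j$ and $a_i\to c'_j$ have cost one whenever $ij$ is an edge.
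- All other arcs have cost four.

We claim that a projective tree of cost at most three exists if and only if the graph has a triangle.

Given a triangle $ijk$, take the arcs
$$0\to a_i\to b_j\to c_k\to h_2,\qquad a_i\to c'_k\to h_3,\qquad b_j\to h_1 .$$
Attach each remaining word to $0$ if it precedes $a_i$, to $h_1$ if it lies between $a_i$ and $b_j$, to $h_2$ if it lies between $b_j$ and $c_k$, and to $h_3$ if it follows $c'_k$. This tree is projective and has cost three.

Conversely, take a projective tree of cost at most three. Since descendants form intervals, those of $h_1$ and of $h_2$ lie to the left of their respective heads, and those of $h_3$ lie to the right of its head. Hence the paths from the root to $h_2$ and to $h_3$ contain no other $h$-word. They must have the form
$$0\to a_{i'}\to b_j\to c_{k'}\to h_2,\qquad0\to a_i\to c'_k\to h_3 .$$
These paths contain three arcs of cost one, so all other arcs are free. The absence of crossings forces $i=i'$ and $k'\le k$. If $k'<k$, then $c'_{k'}$ descends from neither $h_2$ nor $h_3$, so its incoming arc is not free. Thus $k'=k$, and $ijk$ is a triangle.

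Next, there are at most $N^{2q+6}$ projective trees of cost $q$. The arcs that are not free can be chosen in at most $N^{2q}$ ways, and the heads of $h_1,h_2,h_3$ in at most $N^3$ ways. In each of the three groups of words, the remaining words choose between a head on the left and a head on the right. As arcs do not cross, one threshold per group determines these choices.

Give each arc a score equal to $-15\log N$ times its cost. Trees of cost at least four contribute at most
$$\sum_{q\ge4}N^{6-13q}\le2N^{-46}$$
to $Z(w)$, whereas a triangle contributes at least $N^{-45}$. The two cases differ by at least $\log(N/2)>2$ in $\log Z(w)$, so the approximation distinguishes them.

Likewise, the sampler returns a projective tree of cost at most three with probability at least $1-2/N-1/4\ge5/8$ if there is a triangle, and never otherwise. ∎

The best known bound for triangle detection in dense graphs is $O(m^\omega)$. A truly subcubic combinatorial algorithm for it would give one for Boolean matrix multiplication (Vassilevska Williams and Williams, 2018). On the same range of scores, Theorem 1 solves both non-projective problems in time $n^2\operatorname{polylog}n$.

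## 6 Conclusion

For non-projective dependency parsing, the NLL can be approximated and optimized at nearly the cost of reading the arc scores. Asymptotic running time is therefore not a reason to accept the inconsistency of head selection. For projective parsing, separable losses keep a polynomial advantage unless triangle detection has an almost quadratic algorithm.

Two questions remain open. The first is whether the dependence on $\log\kappa$ can be removed, as it can for finding the best tree. The second is whether nearly linear time is also possible on sparse graphs.

## Limitations

Our results are asymptotic and assume exact real arithmetic. The constants are large, the preprocessing uses a sophisticated solver, and the elimination is sequential. We do not claim a speedup on current hardware at ordinary sentence lengths. With very large scores or many forbidden arcs, $\log\kappa$ can be of order $n$ or more, and Theorem 1 then gives no improvement.

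The consistency of the NLL requires the data distribution to be arc-factored, and our algorithms do not change this. Theorem 2 is a conditional lower bound and gives no polynomial separation if $\omega=2$.

## References

D. Achlioptas. 2003. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *JCSS*.

N. Anari, N. Hu, A. Saberi, and A. Schild. 2021a. Sampling arborescences in parallel. *ITCS*.

N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, and T.-D. Vuong. 2021b. Log-concave polynomials IV: Approximate exchange, tight mixing times, and near-optimal sampling of forests. *STOC*.

J. Besag. 1975. Statistical analysis of non-lattice data. *The Statistician*.

S. Chaiken. 1982. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic and Discrete Methods*.

M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu. 2016. Faster algorithms for computing the stationary distribution, simulating random walks, and more. *FOCS*.

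M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. 2018. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*.

C. J. Colbourn, W. J. Myrvold, and E. Neufeld. 1996. Two algorithms for unranking arborescences. *J. Algorithms*.

C. Corro. 2023. On the inconsistency of separable losses for structured prediction. *EACL*.

D. Durfee, J. Peebles, R. Peng, and A. B. Rao. 2017. Determinant-preserving sparsification of SDDM matrices with applications to counting and sampling spanning trees. *FOCS*.

J. Eisner. 1996. Three new probabilistic models for dependency parsing: An exploration. *COLING*.

T. Koo, A. Globerson, X. Carreras, and M. Collins. 2007. Structured prediction models via the matrix-tree theorem. *EMNLP-CoNLL*.

R. Kyng and S. Sachdeva. 2016. Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple. *FOCS*.

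L. Lee. 2002. Fast context-free grammar parsing requires fast Boolean matrix multiplication. *JACM*.

Z. Ma and M. Collins. 2018. Noise contrastive estimation and negative sampling for conditional models: Consistency and statistical efficiency. *EMNLP*.

R. McDonald and G. Satta. 2007. On the complexity of non-projective data-driven dependency parsing. *IWPT*.

A. Nowak, F. Bach, and A. Rudi. 2019. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958.

A. Schild. 2018. An almost-linear time algorithm for uniform random spanning tree generation. *STOC*.

D. A. Smith and N. A. Smith. 2007. Probabilistic models of nonprojective dependency trees. *EMNLP-CoNLL*.

D. A. Spielman and N. Srivastava. 2011. Graph sparsification by effective resistances. *SIAM J. Computing*.

M. Stanojević. 2022. Unbiased and efficient sampling of dependency trees. *EMNLP*.

R. E. Tarjan. 1977. Finding optimum branchings. *Networks*.

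V. Vassilevska Williams and R. R. Williams. 2018. Subcubic equivalences between path, matrix, and triangle problems. *JACM*.

D. B. Wilson. 1996. Generating random spanning trees more quickly than the cover time. *STOC*.

X. Zhang, J. Cheng, and M. Lapata. 2017. Dependency parsing as head selection. *EACL*.

## A Single-root dependency parsing

**Theorem 3.** *For scores in $[-B,B]$, Theorem 1 and Corollary 1 also hold for non-projective trees in which exactly one word is attached to the root, with $\kappa=ne^{2B}$. In part 2 of Theorem 1, the polylogarithmic factor also depends on $1/\varepsilon$.*

*Proof.* Let $Z^{(k)}$ be the total weight of the trees with $k$ root words. In a tree with $k+1\ge2$ root words, reattach the last root word to the first. This multiplies the weight by at least $e^{-2B}$, and each resulting tree has at most $n$ preimages. Hence $Z^{(k+1)}\le ne^{2B}Z^{(k)}$.

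Given $\zeta\in(0,1)$, multiply the weight of every root arc by $\eta=\zeta e^{-2B}/(2n)$. The new unconstrained partition function satisfies
$$\eta Z^{(1)}\le\sum_{k\ge1}\eta^kZ^{(k)}\le(1+\zeta)\,\eta Z^{(1)} .$$
The new distribution, conditioned on having one root word, is the desired one, and this event has probability at least $1-\zeta$. Thus the two distributions are within total variation distance $\zeta$. After subtracting $\log\eta$, the two log-partition functions are also within $\zeta$.

The new hitting times are at most $ne^{2B}/\eta=2\kappa^2/\zeta$. Apply Theorem 1 with half the required error, and take $\zeta$ equal to the other half. If a sampled tree has several root words, replace it by a fixed single-root tree. The proof of Corollary 1 is unchanged, since single-root marginals can be computed exactly in time $O(n^3)$ (Koo et al., 2007). ∎
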